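# Combinatorial optimization with few quadratic terms: Small subproblems suffice for assignments and matchings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Binary quadratic programming, quadratic assignment, weighted matching, Turing kernel

## Abstract

If the quadratic terms of a matching problem involve only $k$ variables, the problem reduces to $2^k$ linear problems of full size. We show that the exponential part of this work can be confined to subproblems whose size is polynomial in $k$ and independent of the graph and the costs. For the quadratic assignment problem with arbitrary rational coefficients, we give a deterministic polynomial time algorithm that calls an oracle for unconstrained binary quadratic programs of encoding length $k^{O(1)}$. The problem thus has a polynomial Turing kernel. For perfect matchings in general graphs, we obtain the same result with a stronger oracle, which decides $\exists\forall$-quantified Boolean statements of length $k^{O(1)}$. The main tool in this case is an optimality criterion for weighted matchings that uses no dual variables and compares at most five matchings at a time.

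## 1. Introduction

Many binary quadratic programs become tractable when their quadratic terms are removed. Buchheim and Klein [5] proposed to exploit this by considering one quadratic term at a time. The resulting problem is solved by fixing the two variables of that term in all four ways. Complete polyhedral descriptions are known for spanning trees and forests [5,11] and for bipartite matchings [25]. The approach has also been applied to general matchings [20] and to matroids with nested monomials [12].

When the quadratic terms involve $k$ variables, the fixing argument requires $2^k$ linear problems, each on the whole instance. This leaves open where the difficulty lies. It could be confined to a part of the problem whose size is polynomial in $k$. It could also come from the interaction of the $k$ variables with a much larger linear structure. For minimum weight closures, such an interaction can encode any CNF formula on $k/2$ variables, however long; see Section 6.

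The notion of a *polynomial Turing kernel* [4,18] makes the question precise. This is a polynomial time algorithm that may pass instances of encoding length $k^{O(1)}$ of the same problem to an oracle. If the oracle solves a different problem, one speaks of a *polynomial Turing compression*.

We prove that the quadratic assignment problem has a polynomial Turing kernel. We also prove that the quadratic perfect matching problem in general graphs has a polynomial Turing compression, with an oracle for $\exists\forall$-statements. Both algorithms are deterministic and accept arbitrary rational costs in binary encoding.

For spanning trees, the linear part can be shrunk to $O(k)$ edges by deletions and contractions [2,9]. For matchings, the closest results we know concern the unweighted case. Kratsch and Wahlström [22] compress linkages between terminals by random matrix representations. Wahlström [23] and Assadi et al. [2] obtain compressions by eliminating most of a Tutte matrix; see also [24]. These constructions are randomized and do not retain costs. Eppstein and Vazirani [10] construct small replacement graphs for weighted matchings with at most three terminals, and ask about larger numbers. Kernels for weighted problems such as those in [19] are parameterized by the size of the solution, which is unbounded in our setting.

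Our algorithm does not build a smaller graph. It collects optimal solutions for some fixings and uses their affine hull to guess optimal solutions for all other fixings. The oracle searches for a fixing at which the guesses are wrong, as in learning from counterexamples [1]. A dimension bound limits the number of rounds. The main obstacle is that the oracle must recognize a wrong guess without seeing the graph. We therefore express optimality by polynomially many conditions, each involving a constant number of guesses.

Section 2 fixes the notation and states the main theorem. Section 3 bounds the dimension and describes the resulting affine spaces. The optimality criteria follow in Section 4 and the algorithm in Section 5. Section 6 treats arborescences and closures for comparison, and Section 7 lists what remains open.

## 2. Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ vertices that has a perfect matching. Let $K\subseteq E$ consist of $k\ge1$ edges. For rational coefficients $c_e$ and $q_{ef}$, we consider

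$$
\begin{aligned}
(\mathrm{QPM})\qquad \min\ & \sum_{e\in E}c_ex_e+\sum_{e,f\in K}q_{ef}x_ex_f\\
\text{s.t. }& \sum_{e\in\delta(v)}x_e=1 \quad\forall\,v\in V,\qquad x\in\{0,1\}^E.
\end{aligned}
$$

For bipartite $G$, this is the quadratic assignment problem. With $p$ quadratic terms, one can take $k\le 2p$.

We identify edge sets with their incidence vectors and write $\triangle$ for the symmetric difference. The *pattern* of a matching $M$ is $M\cap K$. A perfect matching is *efficient* if it has minimum $c$-cost among the perfect matchings with its pattern. Every optimal solution of (QPM) is efficient.

We call an object *small* if its encoding length is bounded by a fixed polynomial in $k$. An *$\exists$-query* asks whether a Boolean circuit is satisfiable. An *$\exists\forall$-query* asks whether $\exists a\,\forall b\colon C(a,b)=1$ holds for a Boolean circuit $C$.

A small $\exists$-query can be written as a small unconstrained binary quadratic program. A negation is expressed as $1-a$, and a gate $o=a\wedge b$ by the nonnegative penalty $ab-2ao-2bo+3o$. Such a program is in turn a small bipartite instance of (QPM), with a separate cycle of length four for each variable.

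Large numbers are removed by the following result.

**Lemma 2.1** (Frank and Tardos [15]). *Given $w\in\mathbb Q^r$ and a positive integer $N$, one can compute in polynomial time a vector $\bar w\in\mathbb Z^r$ with $\|\bar w\|_\infty\le 2^{4r^3}N^{r(r+2)}$ such that $w^\top b$ and $\bar w^\top b$ have the same sign for all $b\in\mathbb Z^r$ with $\|b\|_1<N$.*

Apply this to the coefficients of a rational polynomial of degree at most two in $O(k^2)$ binary variables. We obtain a small polynomial that has the same sign at every binary point and orders the binary points in the same way. In particular, the sign is computed by a small circuit.

We now normalize the instance by adding a vertex $\rho$.

- In the *general case*, let $H$ be the complete graph on $W:=V\cup\{\rho\}$.
- In the *bipartite case*, with sides $U$ and $U'$, let $W:=U\cup\{\rho\}$, and let $H$ be the complete bipartite graph with sides $W$ and $U'$.

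Scale $c$ and $q$ to integers, and give each new edge a cost larger than $2(\|c\|_1+\|q\|_1)$. If $H$ has $m$ edges, multiply the objective function by $2^m$ and add $2^{i-1}$ to the cost of the $i$th edge. Distinct edge sets now have distinct $c$-costs. An optimal perfect matching of $H-\rho$ is optimal for the original instance.

For $v\in W$, let $X_v$ be the nonempty set of perfect matchings of $H-v$. Put $\Omega:=\|c\|_1+1$, and for $S\subseteq K$ define

$$
c^S_e:=\begin{cases}c_e-\Omega&\text{if } e\in S,\\ c_e+\Omega&\text{if } e\in K\setminus S,\\ c_e&\text{otherwise.}\end{cases}
$$

Then

$$
c^S(M)=c(M)+\Omega\,\big(|(M\cap K)\triangle S|-|S|\big). \tag{1}
$$

Hence distinct edge sets also have distinct $c^S$-costs. We denote the unique minimizer of $c^S$ over $X_v$ by $M_v(S)$. By (1), it is efficient in $H-v$, and it has pattern $S$ whenever this pattern is feasible. So an optimal solution of (QPM) is among the matchings $M_\rho(S)$. Each single matching $M_v(S)$ can be computed in polynomial time [8].

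Sections 3–5 prove our main result.

**Theorem 2.2.** *Problem (QPM) with rational coefficients can be solved by a deterministic polynomial time algorithm that solves $O(k^2n^2)$ linear matching problems and asks an oracle*

(a) *small $\exists$-queries, if $G$ is bipartite;*

(b) *small $\exists\forall$-queries, if $G$ is arbitrary.*

*In particular, the quadratic assignment problem has a polynomial Turing kernel with respect to $k$, and hence with respect to the number of quadratic terms.*

## 3. Short descriptions of the efficient solutions

There may be $2^k$ efficient matchings, and they may differ in most of their edges. Nevertheless, they lie in a space of low dimension. As in [2,23], the proof rests on a small matrix derived from the Tutte matrix. The passage to optimal solutions is an elementary instance of the fact that tropicalization does not increase dimension; see [3].

**Theorem 3.1.** *Consider any graph with integer edge costs such that distinct edge sets have distinct costs, and a set $K$ of at most $k$ edges. The efficient perfect matchings span an affine space of dimension at most $2k^2$.*

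**Proof.** Let $V$ be the vertex set. We may assume that a perfect matching exists. Let $A$ be the Tutte matrix, that is, the skew-symmetric matrix with an indeterminate $t_e$ for each edge $e$. Its Pfaffian

$$
F=\sum_{M}\pm\prod_{e\in M}t_e
$$

has one term for each perfect matching, so $A$ is invertible over $\mathbb Q(t)$.

Let $R$ be the set of end vertices of the edges in $K$. Let $g_1,\dots,g_D$ be the entries of the principal submatrix $A^{-1}[R]$ above its diagonal, together with the indeterminates $t_e$ for $e\in K$. Then $D\le\binom{2k}{2}+k=2k^2$.

For $J\subseteq K$, let $F^J$ be the sum of the terms of $F$ whose matchings contain $J$. This is zero unless $J$ is a matching, in which case

$$
F^J=\pm\Big(\prod_{e\in J}t_e\Big)\operatorname{Pf}A[V\setminus V(J)]
=\pm F\,\Big(\prod_{e\in J}t_e\Big)\operatorname{Pf}\big(A^{-1}[V(J)]\big).
$$

The second equation follows from Jacobi's identity for complementary minors by taking square roots. The sum of the terms with pattern exactly $S$ is

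$$
F_S=\sum_{S\subseteq J\subseteq K}(-1)^{|J\setminus S|}F^J.
$$

Thus $F_S/F$ is a polynomial in $g_1,\dots,g_D$.

For a rational function $g$, let $\nabla g$ be the vector with entries $t_e\,\partial g/\partial t_e$. For each feasible pattern $S$, put $h_S:=\nabla F_S/F_S$. By the chain rule,

$$
h_S-\frac{\nabla F}{F}=\frac{\nabla(F_S/F)}{F_S/F}
$$

lies in the $\mathbb Q(t)$-span of $\nabla g_1,\dots,\nabla g_D$. Therefore all minors of order $D+2$ of the matrix with rows $(1,h_S)$ vanish identically.

Substitute $t_e=\tau^{c_e}$ and let $\tau>0$ tend to zero. The unique term of lowest order in $F_S$ belongs to the efficient matching with pattern $S$. Hence $h_S$ converges to the incidence vector of that matching. The minors vanish in the limit as well, which proves the claim. □

**Example 3.2.** The order $k^2$ is best possible. Let $K=\{e_1,\dots,e_k\}$ be a perfect matching of a complete bipartite graph. For $i<j$, exactly one perfect matching has pattern $K\setminus\{e_i,e_j\}$, and it contains an edge used by none of the others. Together with $K$, these matchings span an affine space of dimension $\binom k2$.

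For the rest of this section, fix $v\in W$ and an affinely independent set $Y$ of $d+1$ matchings of the form $M_v(S)$. Let $L:=\operatorname{aff}Y$. Theorem 3.1, applied to $H-v$, gives $d\le2k^2$.

Choose a set $I$ of $d$ edges such that the projection of $L$ onto $\mathbb R^I$ is bijective. The points of $L$ are then of the form $x(z)=(\ell_e(z))_{e\in E(H)}$, with $z\in\mathbb R^I$ and affine functions $\ell_e$. Put

$$
Z:=\{z\in\{0,1\}^I\mid x(z)\in X_v\}.
$$

The next lemma selects a basis of low-degree constraints, following Jansen and Pieterse [21].

**Lemma 3.3.** *There is a positive integer $\eta\le(d+1)!$ such that every $\eta\ell_e$ has integer coefficients of absolute value at most $(d+1)!$. Moreover, one can compute in polynomial time a set $E'$ of at most $\binom{d+2}{2}$ edges such that the polynomials $\ell_e^2-\ell_e$ with $e\in E'$ span those with $e\in E(H)$. For this set,*

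$$
Z=\{z\in\{0,1\}^I\mid \ell_e(z)^2=\ell_e(z)\ \ \forall\,e\in E'\}.
$$

*In particular, membership in $Z$ is decided by a small circuit.*

**Proof.** The matrix $T$ with rows $(1,y_I)$, $y\in Y$, is a nonsingular binary matrix of order $d+1$. The coefficients of $\ell_e$ solve a system with matrix $T$ and binary right hand side $(y_e)_{y\in Y}$. Cramer's rule gives the first claim with $\eta=|\det T|$.

The polynomials of degree at most two in $d$ variables form a space of dimension $\binom{d+2}{2}$, so Gaussian elimination yields $E'$. The equations for $E'$ hold exactly if $x(z)$ is binary. Every point of $L$ satisfies the degree equations of $X_v$, so every binary point of $L$ belongs to $X_v$. □

In the bipartite case, a small circuit can also recover $M_v(S)$ from $S$, provided that this matching lies in $L$. We use the first theta body relaxation; see [16].

We need the following form of the ellipsoid method ([17]; see [7, Theorem 1.1]). Suppose that the feasible set of a rational semidefinite program contains a ball of known radius $r$, within the affine space given by its equations, around a known rational point. Suppose also that it lies in the ball of known radius $R$ around this point. Then a rational feasible solution within $\varepsilon$ of the optimum can be found in time polynomial in the input length, $\log(R/r)$ and $\log(1/\varepsilon)$.

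**Lemma 3.4.** *In the bipartite case, one can construct in polynomial time a small circuit that, on input $S\subseteq K$, either returns a point $z\in Z$ or reports failure. If $M_v(S)\in L$, it returns the point with $x(z)=M_v(S)$.*

**Proof.** The case $d=0$ is trivial. Otherwise, let

$$
P:=\{z\in\mathbb R^I\mid \ell_e(z)\ge0\ \ \forall\,e\in E(H)\}.
$$

As $H$ is bipartite, $x(P)=L\cap\operatorname{conv}X_v$. In particular, $0\le\ell_e\le1$ on $P$. By Lemma 3.3, the coordinates of each vertex of $P$ have a common denominator of at most $\Gamma:=d!\,((d+1)!)^d$.

We first make the objective function small. Let $s$ be the incidence vector of $S$. Up to an additive constant,

$$
c^S(x(z))=\gamma^\top z+\Omega\sum_{e\in K}(1-2s_e)\,\ell_e(z), \tag{2}
$$

where $\gamma$ does not depend on $S$. Take the difference of the values of (2) at two vertices of $P$, and multiply it by $\eta$ and by their denominators. The result is an integer combination of the entries of $(\gamma,\Omega)$ whose coefficient vector has $1$-norm at most $(d+k)\eta\Gamma^2$.

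By Lemma 2.1, we can therefore replace $(\gamma,\Omega)$ by a small integer vector without changing the order of the vertices for any $S$. After multiplication by $\eta$, we obtain a small affine function $\varphi_S$ with integer coefficients.

Next we replace $P$ by a set with a small description. Let $\Theta$ be a symmetric matrix indexed by $\{0\}\cup I$. For a polynomial $p$ of degree at most two, let $\langle p,\Theta\rangle$ result from replacing $1,z_i,z_iz_j$ by $\Theta_{00},\Theta_{0i},\Theta_{ij}$. Define

$$
\mathcal C:=\{\Theta\succeq0\mid \Theta_{00}=1,\ \langle\ell_e^2-\ell_e,\Theta\rangle=0\ \ \forall\,e\in E'\},
$$

and put $z(\Theta):=(\Theta_{0i})_{i\in I}$. By the choice of $E'$, every $\Theta\in\mathcal C$ satisfies

$$
\ell_e(z(\Theta))=\langle\ell_e^2,\Theta\rangle\ge0\qquad\forall\,e\in E(H).
$$

Every $z\in Z$ gives the matrix $\binom1z\binom1z^{\!\top}\in\mathcal C$. Thus

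$$
Z\subseteq z(\mathcal C)\subseteq P. \tag{3}
$$

Since $\ell_i=z_i$ for $i\in I$, we have $\Theta_{0i}^2\le\Theta_{ii}=\Theta_{0i}$ on $\mathcal C$. All entries therefore lie in $[-1,1]$. The matrix $T^\top T/(d+1)$ belongs to $\mathcal C$. Its determinant is at least $(d+1)^{-(d+1)}$ and its trace is at most $d+1$. Its least eigenvalue is thus at least $r:=(d+1)^{-(2d+1)}$. The ellipsoid method applies around this matrix, with this $r$ and $R=2(d+1)$.

We minimize $\varphi_S(z(\Theta))$ over $\mathcal C$ up to $\varepsilon=1/(3\Gamma)$ and round $z(\Theta)$ to a nearest binary vector. We return this vector if it lies in $Z$, and report failure otherwise. This is a deterministic polynomial time computation on small data, so it can be converted into a small circuit.

Finally, suppose that $M_v(S)=x(z^*)\in L$. Then $z^*$ is the unique minimizer of (2), and hence of $\varphi_S$, over $P$. As $z^*$ is integer, every other vertex of $P$ has value at least $\varphi_S(z^*)+1/\Gamma$. Since $P\subseteq[0,1]^I$, it follows that

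$$
\|z-z^*\|_\infty\le\Gamma\,\big(\varphi_S(z)-\varphi_S(z^*)\big)\qquad\forall\,z\in P.
$$

By (3), the computed point $z(\Theta)$ is within $1/3$ of $z^*$, and so it is rounded to $z^*$. □

## 4. Local optimality criteria

In this section, $w$ is a cost function on $H$ for which distinct edge sets have distinct costs. We are given a matching $M_v\in X_v$ for every $v\in W$. We want to certify optimality by conditions that each mention only a few of these matchings.

In the bipartite case, it is well known that the values $w(M_v)$ can serve as potentials.

**Proposition 4.1.** *In the bipartite case, consider the condition*

$$
w_{ub}+w(M_u)\le w_{u'b}+w(M_{u'})\qquad\forall\,u,u'\in W,\ b\in U'\text{ with }\{u,b\}\in M_\rho. \tag{4}
$$

*If every $M_v$ has minimum cost in $X_v$, then (4) holds. If (4) holds, then $M_\rho$ has minimum cost in $X_\rho$.*

**Proof.** Form the multigraph consisting of $M_\rho\setminus\{\{u,b\}\}$, the matching $M_{u'}$, and the edge $\{u',b\}$. The vertices $u$ and $\rho$ have degree one, and all others have degree two. The multigraph thus consists of even cycles and an even path from $u$ to $\rho$. It splits into a member of $X_u$ and a member of $X_\rho$. If $M_u$ and $M_\rho$ are optimal, comparing costs gives (4).

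Conversely, let $N\in X_\rho$. Sum (4) over all $b\in U'$, taking for $u'$ the partner of $b$ in $N$. The terms $w(M_u)$ cancel, leaving $w(M_\rho)\le w(N)$. □

For general graphs, the usual certificate involves odd sets of unbounded size, which cannot be passed to the oracle. We use instead the values

$$
\zeta_e:=w_e+w(M_a)+w(M_b)\qquad\text{for } e=\{a,b\}.
$$

Cygan, Gabow and Sankowski [6] showed how to recover the blossoms from these values when the matchings are known to be optimal. The next theorem gives local conditions that also work in the opposite direction.

**Theorem 4.2.** *In the general case, every $M_v$ has minimum cost in $X_v$ if and only if the following two conditions hold.*

(A) *For all edges $e$ and $f=\{x,y\}$, if $e\in M_x\triangle M_y$, then $\zeta_e\le\zeta_f$.*

(B) *For every vertex $v$, every edge $e\in M_v$ with end vertex $a$, and every edge $f=\{x,y\}$ with $\zeta_f<\zeta_e$,*

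$$
M_v\triangle M_a\subseteq M_v\triangle M_x\quad\Longleftrightarrow\quad M_v\triangle M_a\subseteq M_v\triangle M_y .
$$

**Proof.** For a threshold $\theta$, call an edge $e$ *light* if $\zeta_e\le\theta$, and *heavy* otherwise. The vertex sets of the components formed by the light edges are called *blocks*. All edges leaving a block are heavy.

We begin with a consequence of (A). Let $x\neq y$ lie in a block $B$. Applying (A) along a light path from $x$ to $y$ shows that $M_x\triangle M_y$ contains only light edges. This set contains the edge of $M_x$ covering $y$. Hence

$$
\text{for } x\in B,\text{ the matching } M_x \text{ covers } B\setminus\{x\} \text{ by light edges inside } B. \tag{5}
$$

In particular, every block has odd cardinality.

*Sufficiency.* Assume (A) and (B), and fix $v$ and $\theta$. By (5), no heavy edge of $M_v$ meets the block of $v$.

Suppose that vertices $a$ and $b$ of one block are both covered by heavy edges of $M_v$. The inclusion $M_v\triangle M_a\subseteq M_v\triangle M_x$ is trivial for $x=a$. By (B), it is preserved along a light path from $a$ to $b$. So $M_v\triangle M_a\subseteq M_v\triangle M_b$, and the reverse inclusion follows by symmetry. Thus $M_a=M_b$, which means $a=b$. Each block therefore has at most one vertex covered by a heavy edge of $M_v$.

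Now let $N\in X_v$. Every block not containing $v$ is odd, so it has at least one vertex covered by a heavy edge of $N$. Consequently, $N$ has at least as many heavy edges as $M_v$. This holds for every $\theta$, and $|N|=|M_v|$, so $\zeta(N)\ge\zeta(M_v)$. Finally,

$$
\zeta(N)-w(N)=\sum_{u\ne v}w(M_u)
$$

does not depend on $N$. Hence $w(N)\ge w(M_v)$.

*Necessity of* (A). Assume that all $M_v$ are optimal. Then $M_x\triangle M_y$ contains no cycle, since exchanging along it would make one of the two matchings cheaper. So $M_x\triangle M_y$ is an even path from $x$ to $y$. Together with $f$ it forms an odd cycle $C$.

Let $e=\{a,b\}$ lie on this path. Extend the perfect matchings of $C-a$ and $C-b$ by $M_x\cap M_y$, obtaining $N_a\in X_a$ and $N_b\in X_b$. Both triples $N_a,N_b,\{e\}$ and $M_x,M_y,\{f\}$ use each edge of $C$ once and each edge of $M_x\cap M_y$ twice. Therefore

$$
\zeta_e\le w_e+w(N_a)+w(N_b)=\zeta_f .
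$$

*Necessity of* (B). Take $\theta=\zeta_f$. For every light edge $\{x',y'\}$, the set $M_{x'}\triangle M_{y'}$ is a path of light edges starting in $x'$. It therefore stays in the block of $x'$. It follows that

$$
\text{for } x',y' \text{ in a block } B,\ \ M_{x'} \text{ and } M_{y'} \text{ differ only on edges inside } B. \tag{6}
$$

We claim that every block $B$ with $v\notin B$ has exactly one vertex $b$ covered by a heavy edge of $M_v$, and that the path $M_v\triangle M_b$ meets $B$ only in $b$.

To see this, choose $u\in B$ and follow the path $M_v\triangle M_u$ from $v$ to its first vertex $b$ in $B$. Call this subpath $Q$. Its first edge lies in $M_u$. Its last edge is heavy and, by (5), lies in $M_v$. By (6), the matchings $M_u$ and $M_b$ agree on $Q$. Thus $M_v\triangle Q\in X_b$ and $M_b\triangle Q\in X_v$, and their costs add up to $w(M_v)+w(M_b)$. Uniqueness of the optimal matchings gives $M_b=M_v\triangle Q$. So $M_v$ and $M_b$ cover $B\setminus\{b\}$ by the same edges, which are light by (5). This proves the claim.

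In the situation of (B), the edge $e$ is heavy, so $a$ is not in the block of $v$. By the claim, the path $Q_a:=M_v\triangle M_a$ meets the block of $a$ only in $a$. Let $B$ be the block containing $x$ and $y$. If $Q_a$ has no edge inside $B$, then $M_x$ and $M_y$ agree on $Q_a$ by (6), and (B) holds.

Otherwise $a\notin B$. We show that $Q_a$ contains an edge $g\notin M_v$ leaving $B$.

- If $v\in B$, then some edge of $Q_a$ leaves $B$, while no edge of $M_v$ does.
- If $v\notin B$, then at least two edges of $Q_a$ leave $B$, while only one edge of $M_v$ does.

By (5), the edge $g$ belongs to neither $M_x$ nor $M_y$. Both inclusions in (B) are therefore false, and the equivalence holds. □

Each instance of (A) or (B) involves at most five of the matchings. The inclusions in (B) are quadratic equations in their incidence vectors:

$$
M_v\triangle M_a\subseteq M_v\triangle M_x\quad\Longleftrightarrow\quad (M_v-M_a)^\top(M_x-M_a)=0. \tag{7}
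$$

Indeed, the scalar product counts the edges on which both $M_v$ and $M_x$ differ from $M_a$.

## 5. Separation routines

The algorithm maintains, for each $v\in W$, a nonempty affinely independent set $Y_v$ of matchings of the form $M_v(S)$. Let $L_v$, $Z_v$ and $x^v(\cdot)$ be the corresponding objects from Section 3. For each $S\subseteq K$, we define a *guess* $\widehat M_v(S)$.

- In the bipartite case, it is the matching represented by the output of the circuit of Lemma 3.4. It is undefined if the circuit reports failure.
- In the general case, it is the member of $X_v\cap L_v$ of minimum $c^S$-cost.

In both cases, a defined guess lies in $X_v\cap L_v$, and

$$
M_v(S)\in L_v\quad\Longrightarrow\quad\widehat M_v(S)=M_v(S). \tag{8}
$$

We call $S$ *violated* if some guess is undefined, or if the guesses fail the relevant criterion for $w=c^S$. This criterion is (4) in the bipartite case, and (A) together with (B) in the general case.

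**Lemma 5.1.** *If $S$ is violated, then $M_v(S)\notin L_v$ for some $v\in W$. If $S$ is not violated, then $M_\rho(S)\in L_\rho$.*

**Proof.** If $M_v(S)\in L_v$ for all $v$, then all guesses are defined and optimal by (8). They satisfy the criterion by Proposition 4.1 or Theorem 4.2. If $S$ is not violated, the same two results show that $\widehat M_\rho(S)$ is optimal. It therefore equals $M_\rho(S)$. □

**Lemma 5.2.** *One can find a violated set, or decide that none exists, in polynomial time. The algorithm uses small $\exists$-queries in the bipartite case and small $\exists\forall$-queries in the general case.*

**Proof.** Enumerate the choices of vertices and edges in the criterion. There are $O(n^3)$ choices for (4) and $O(n^5)$ choices for (A) and (B).

Fix one choice, involving the guesses at vertices $v_1,\dots,v_j$ with $j\le5$. Represent $S$ by its incidence vector $s$, and the guess at $v_i$ by $z^i\in Z_{v_i}$. These are at most $k+10k^2$ binary variables.

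The indicator of an edge in a guess is affine in these variables, and so is each cost $c^S_e$. The cost of a guess has degree at most two by (2), as does the scalar product in (7). All these polynomials can be expanded in polynomial time. The chosen condition is thus a Boolean combination of a constant number of sign conditions on polynomials of degree at most two. By Lemma 2.1, its failure is recognized by a small circuit $C(s,z^1,\dots,z^j)$.

*Bipartite case:* We first ask, for each $v\in W$, whether the circuit of Lemma 3.4 reports failure for some $s$. If none does, we use these circuits to supply the inputs $z^i$ of $C$, and ask whether the resulting circuit is satisfiable.

*General case:* We ask whether there exist $s,z^1,\dots,z^j$ such that, for all $\tilde z^1,\dots,\tilde z^j$, we have $C(s,z^1,\dots,z^j)=1$ and, for each $i$,

$$
z^i\in Z_{v_i}\qquad\text{and}\qquad\Big(\tilde z^i\in Z_{v_i}\ \Rightarrow\ c^S(x^{v_i}(z^i))\le c^S(x^{v_i}(\tilde z^i))\Big).
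$$

The displayed conditions say exactly that $z^i$ represents the guess at $v_i$. They are decided by a small circuit, by Lemmas 2.1 and 3.3.

In either case, a violated set exists if and only if some answer is positive. We then find one with $k$ further queries, fixing the entries of $s$ one by one. □

**Proof of Theorem 2.2.** Start with $Y_v=\{M_v(\emptyset)\}$ for all $v\in W$, and repeat the following steps.

1. Search for a violated set $S$ using Lemma 5.2. Stop if there is none.
2. Compute $M_v(S)$ for every $v\in W$, and add it to $Y_v$ if it is not in $L_v$.

By Lemma 5.1, each execution of Step 2 increases $\sum_{v\in W}\dim L_v$. By Theorem 3.1, this sum never exceeds $2k^2(n+1)$. The loop thus ends after $O(k^2n)$ rounds and $O(k^2n^2)$ linear matching problems.

At that point, Lemma 5.1 shows that $L_\rho$ contains $M_\rho(S)$ for all $S\subseteq K$. It therefore contains an optimal solution of (QPM). As all points of $Z_\rho$ represent feasible solutions, it remains to solve

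$$
\min_{z\in Z_\rho}\ \sum_{e\in E(H)}c_e\ell_e(z)+\sum_{e,f\in K}q_{ef}\,\ell_e(z)\,\ell_f(z).
$$

This problem has at most $2k^2$ variables. Its constraints are small by Lemma 3.3. By Lemma 2.1, its objective function can be replaced by a small one with integer coefficients and the same minimizers. Binary search on the value, followed by fixing the variables one by one, finds a minimizer with $k^{O(1)}$ small $\exists$-queries.

The last statement of the theorem follows because small $\exists$-queries can be written as small bipartite instances of (QPM), as explained in Section 2. □

Theorem 2.2 also covers matchings that need not be perfect. Add a disjoint copy of $G$ and join each vertex to its copy, giving all new edges cost zero. This preserves both $k$ and bipartiteness.

## 6. Other underlying problems

For arborescences, no oracle is needed to shrink the linear part. This is a direct consequence of the directed star-mesh transformation of Fomin, Grigoriev and Koshevoy [13].

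**Proposition 6.1.** *Consider a rooted digraph that has a spanning arborescence, with rational costs and a set $K$ of $k$ arcs. In polynomial time, one can compute a rooted digraph containing $K$, with at most $2k+1$ vertices and $O(k^2)$ arcs, that has the same feasible patterns. The minimum costs of all patterns are preserved up to a common additive constant.*

**Proof.** Delete all loops and all arcs entering the root. Let $v$ be neither the root nor an end vertex of an arc in $K$, and let $\mu$ be the minimum cost of an arc entering $v$. Delete $v$. For each pair of arcs $(a,v)$ and $(v,b)$ with $a\ne b$, add an arc $(a,b)$ of cost $c_{av}+c_{vb}-\mu$.

To verify this step, give the old arcs indeterminate weights $t$, and let $\sigma$ be the total weight entering $v$. Give each new arc the weight $t_{av}t_{vb}/\sigma$. The new Laplacian is the Schur complement of the old one at $v$. By the directed matrix-tree theorem, the old generating function of arborescences is $\sigma$ times the new one.

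Substitute $t_e=\tau^{c_e}$ for the old arcs outside $K$, and compare the coefficients of $\prod_{e\in S}t_e$ as $\tau>0$ tends to zero. All terms are positive, so none cancel. Hence the feasible patterns are unchanged, and the minimum cost of each decreases by exactly $\mu$. Among parallel arcs outside $K$ keep only a cheapest one, and repeat. □

On the other hand, a totally unimodular constraint matrix does not keep the interaction small. The *closure problem* asks to minimize a linear function of binary variables subject to constraints of the form $x_i\le x_j$.

**Proposition 6.2.** *Satisfiability of a CNF formula with $r$ variables reduces in polynomial time to a closure problem with $r$ quadratic terms.*

**Proof.** Introduce a variable $x_\lambda$ for each literal $\lambda$. For each clause $C=\lambda_1\vee\dots\vee\lambda_p$ and each $j\le p$, introduce a variable $y_{C,j}$ of cost $-1$, with the constraints

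$$
y_{C,j}\le x_{\lambda_j},\qquad y_{C,j}\le x_{\bar\lambda_i}\quad\forall\, i<j.
$$

For each pair of opposite literals, add the penalty $N(x_\lambda+x_{\bar\lambda}-1)^2$, where $N$ exceeds the number of $y$-variables. On binary variables, each penalty has one quadratic term. Every optimal solution now encodes a truth assignment. The variable $y_{C,j}$ can be one exactly if $\lambda_j$ is the first true literal of $C$. The optimal value is thus minus the maximum number of clauses that can be satisfied together. □

A polynomial Turing kernel or compression for this problem would therefore yield a polynomial Turing compression for CNF satisfiability, parameterized by the number of variables. This is conjectured not to exist [18]. A polynomial time reduction to a single small equivalent instance would imply $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$ [14].

## 7. Conclusion

For assignments and matchings whose quadratic terms involve $k$ variables, all superpolynomial work can be confined to subproblems of encoding length $k^{O(1)}$. This holds deterministically and for arbitrary rational costs. The subproblems are unconstrained binary quadratic programs in the bipartite case and $\exists\forall$-statements in the general case.

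The result concerns the size of the hard subproblems. It does not improve the worst-case running time of enumerating all $2^k$ fixings, and we have not tested the algorithm computationally. Two questions remain open. First, we do not know whether a single small query suffices when the costs are given in binary. Second, we do not know whether $\exists$-queries suffice for general graphs. By Section 5, the latter would follow from an analogue of Lemma 3.4 for nonbipartite matchings.
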